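# The Exponential Cost of Choosing Labels in Fair Labeled Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair labeled clustering, every cluster receives an outcome (label), and demographic groups must be represented proportionally within each label. Esmaeili, Duppala, Dickerson and Brubach showed that the problem is NP-hard when the labels of the $k$ given centers must be chosen. For a constant number $m$ of labels, they solved it by trying all $m^k$ labelings. We study how far this can be improved.

For $k$-median and $k$-means, the base $m$ is optimal for every $m\ge2$ under the Strong Exponential Time Hypothesis (SETH). This holds in Euclidean space, even if the only requirement is that all labels receive equally many points. For $k$-center, the base $m$ is suboptimal for every $m\ge3$, and the answer depends on the number $R$ of groups. Under SETH, the optimal base is $2$ for one group, regardless of $m$. For two groups it lies between $m^{\Omega(1)}$ and $m^{1/2+o(1)}$. For $R$ groups we achieve base $m^{1-2^{1-R}+o(1)}$, and we prove that the exponent must tend to $1$ as $R$ grows. The $k$-center lower bounds also apply to every approximation ratio below $3$.

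## 1 Introduction

When clustering is used to make decisions about people, it is natural to ask that demographic groups be treated alike. The usual requirement is proportional representation in each cluster [3, 4, 7]. Esmaeili et al. [11] observed that many clusters often share one outcome, and proposed to require proportional representation only within each outcome, or *label*.

Consider an agency that runs $k$ facilities and must equip each with one of $m$ kinds of service. It has bounds on the number of facilities and clients of each kind, and each kind should reach a representative part of the population. The agency chooses the services and routes the clients so as to minimize travel. This is *labeled clustering with unassigned labels* (LCUL).

Once the labels are fixed, the routing can be found in polynomial time for constant $m$ [11, Theorem 1]. Hence LCUL can be solved in time $m^k n^{O(1)}$ [11, Theorem 4]. There is good reason to hope for more. A labeling is a partition of the centers, and for partition problems such as graph coloring, subset convolution replaces $m^k$ by $2^k$ [5]. We show that whether such savings are possible here depends on both the objective and the number of groups (colors).

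### 1.1 Our Contributions

We study the smallest $c$ for which LCUL with $m\ge2$ labels and $R$ colors can be solved in time $c^k n^{O(1)}$. As in [11], $m$ and $R$ are constants. The lower bounds below assume SETH, and the upper bounds are unconditional.

| Objective | Case | Lower bound on $c$ | Upper bound on $c$ |
|---|---|---|---|
| $k$-median, $k$-means | all $m,R$ | $m$ | $m$ [11] |
| $k$-center | $R=1$ or $m\le3$ | $2$ | $2$ |
| $k$-center | $R=2$, large $m$ | $m^{\Omega(1)}$ | $m^{1/2+o(1)}$ |
| $k$-center | large $R$, then large $m$ | $m^{1-\epsilon_R}$, where $\epsilon_R\to0$ | $m^{1-2^{1-R}+o(1)}$ |

The first row (Theorem 1) needs only one color and interchangeable labels. It also covers the color and label proportional case (CLP). In that case, [11, Theorem 7] attains the optimal cost in polynomial time if the constraints need only hold in expectation. Enforcing them exactly therefore requires essentially the whole enumeration.

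For $k$-center, constraints on sizes and budgets alone can be handled with base $2$ for any fixed number of labels (Theorem 3). Fairness between just two groups makes the base grow polynomially in $m$ (Theorem 2). Still, every fixed number of groups allows a polynomial saving in the base (Theorem 4), and some saving is possible for every $m\ge3$ (Theorem 5). One longer construction is deferred to the appendix.

## 2 Related Work

Group fair clustering was introduced in [7] and generalized in [3, 4]. For fairness within each cluster, an optimal assignment to given centers is fixed-parameter tractable in the numbers of centers and groups [2]. That problem involves no choice of labels. Exact exponential algorithms for unconstrained clustering are studied in [12], with the number of points in the exponent. Tight lower bounds for pseudopolynomial bin packing algorithms appear in [6].

The closest work is [11]. It proves NP-hardness of LCUL for $k$-center, which does not identify a base. A lower bound of $2$ follows readily from the SETH-hardness of Hitting Set [8], and we claim no novelty for that value. We know of no earlier lower bound above $2$, and of no earlier algorithm with base below $m$.

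Bases that grow with the number of values are known for constraint satisfaction [18] and graph homomorphism [9]. Those problems have explicit constraints on the values of variables, while LCUL constrains only aggregate counts.

We use several existing ideas. Encoding groups of Boolean variables by short words is standard [8, 16], and coloring a sparse instance before grouping its variables is used in [9]. Our $k$-center reduction uses the write-once memory codes of Rivest and Shamir [17]. Our algorithms use dynamic programming over subsets [1, 13] and subset convolution [5]. Lemma 4 is in the spirit of Edmonds' description of polymatroid vertices by orderings [10].

## 3 Preliminaries and Problem Formulation

We write $[a]=\{1,\dots,a\}$ and $\mathbb I[\cdot]$ for the indicator of a statement. The all-ones vector is $\mathbf 1$, and $\mathbf 1_J$ is the indicator vector of $J$. Logarithms have base $2$.

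### 3.1 Labeled Clustering with Unassigned Labels (LCUL):

The input is a set $\mathcal C$ of $n$ points with a metric $d$, a color in $[R]$ for each point, a set $S\subseteq\mathcal C$ of $k$ centers, and a set $\mathcal L$ of $m$ labels. A solution consists of a labeling $\ell:S\to\mathcal L$ and an assignment $\phi:\mathcal C\to S$.

Let $k_L=|\ell^{-1}(L)|$. Let $n_{L,h}$ count the points of color $h$ assigned to centers with label $L$, and put $n_L=\sum_h n_{L,h}$. For all $L$ and $h$, a solution must satisfy the given bounds

$$l_h^L n_L\le n_{L,h}\le u_h^L n_L,\qquad (LB)_L\le n_L\le (UB)_L,\qquad (CL)_L\le k_L\le (CU)_L. \tag{1}$$

It minimizes $\big(\sum_j d(j,\phi(j))^p\big)^{1/p}$, where $p=1,2,\infty$ gives $k$-median, $k$-means and $k$-center, respectively.

In CLP, the color proportions of each label are close to those of the population, and $n_L/n$ and $k_L/k$ are both close to a given share $\alpha_L$. The tolerances are part of the input and may be zero.

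Note that (1) can prescribe all $k_L$ and $n_{L,h}$ exactly. Also, a lower bound for fewer than $m$ labels extends to $m$ labels, by adding labels with $(CU)_L=0$.

### 3.2 Running Times and Hypotheses:

The notation $O^*$ hides a polynomial in the input length whose degree may depend on $m$ and $R$. We use $N$ for the number of variables of a formula.

The Exponential Time Hypothesis (ETH) states that 3-SAT has no $O^*(2^{\delta N})$ algorithm for some $\delta>0$. SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT has no $O^*(2^{(1-\delta)N})$ algorithm. SETH implies ETH [14, 15].

**Sparsification Lemma [14, 15].** *For all $q$ and $\eta>0$ there is a constant $C$ with the following property. In time $O^*(2^{\eta N})$, a $q$-CNF formula can be written as a disjunction of at most $2^{\eta N}$ $q$-CNF formulas on the same variables, in each of which every variable occurs at most $C$ times.*

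## 4 Computational Hardness for $k$-Median and $k$-Means

**Theorem 1.** *Assume SETH, and fix $m\ge2$ and $0<\epsilon<1$. Neither $k$-median nor $k$-means LCUL can be solved in time $O^*((m-\epsilon)^k)$. This holds for Euclidean instances with one color whose only constraints are $n_L=n/m$. It also holds for the CLP instances obtained by adding $k_L=k/m$.*

We take $\mathcal L=\{0,\dots,m-1\}$. The reduction uses the size constraints to make it worth $L$ extra units to send a point to label $L$. Each point then earns a maximum of shifted labels. We first show that sums of such maxima can express a formula.

### 4.1 Formulas as Sums of Maxima:

A labeling of a set is *uniform* if it uses all labels equally often. Let $b$ be a positive multiple of $m$, and let $2^\beta$ be the largest power of two not exceeding the number of uniform labelings of a $b$-element set. That number is the largest of at most $(b+1)^m$ multinomial coefficients with sum $m^b$. Hence

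$$\beta\ge b\log m-m\log(b+1)-1. \tag{2}$$

Given a $q$-CNF formula $\Phi$ without empty clauses, split its variables into $\lceil N/\beta\rceil$ groups of size at most $\beta$. For each group, create a *block* of $b$ centers, and fix a surjection from the uniform labelings of the block to the truth assignments of the group. Let $V$ be the union of the blocks. Call $x\in\mathcal L^V$ *balanced* if it is uniform on every block. Each balanced $x$ encodes a truth assignment, and all truth assignments arise.

A *test* is a pair $(E,z)$ with $\emptyset\ne E\subseteq V$ and $z\in\{0,\dots,m\}^E$. Its *value* at $x$ is $\max_{i\in E}(x_i+z_i)$.

**Lemma 1.** *In time $N^{O(q)}m^{O(qb)}$ one can construct a nonempty list of tests, with total value $F(x)$, and an integer $K\ge0$ such that $F(x)\le K$ for every uniform $x\in\mathcal L^V$. For uniform $x$, equality holds if and only if $x$ is balanced and encodes a satisfying assignment.*

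*Proof.* For every $g\in\mathbb Z^E$ with $E\neq\emptyset$,

$$\sum_{J\subseteq E}(-1)^{|J|}\max(g+\mathbf 1_J)=-\mathbb I[g\text{ is constant}]. \tag{3}$$

Indeed, let $M$ be the set of coordinates at which $g$ is largest. Then $\max(g+\mathbf 1_J)=\max g+1-\mathbb I[J\cap M=\emptyset]$. The constant terms cancel, leaving $-\sum_{J\subseteq E\setminus M}(-1)^{|J|}=-\mathbb I[M=E]$.

*Clause tests.* For a clause, let $E$ be the union of the blocks that encode its variables. Consider each $y\in\mathcal L^E$ that is uniform on each of these blocks and falsifies the clause. For this $y$, start with one copy of $(E,z)$ for every $z\in\{0,\dots,m\}^E$. Then, for each $J\subseteq E$, change the multiplicity of
$$z=(m-1)\mathbf 1-y+\mathbf 1_J$$
by $(-1)^{|J|}$. These vectors are distinct, so all multiplicities lie in $\{0,1,2\}$.

The sum $\sum_{z\in\{0,\dots,m\}^E}\max(x|_E+z)$ is invariant under permuting the entries of $x|_E$. It therefore has the same value $\kappa_E\ge0$ for all balanced $x$. For balanced $x$, the vectors $x|_E$ and $y$ have equal sums, so their difference is constant only if it is zero. By (3), the tests for $y$ have total value $\kappa_E-\mathbb I[x|_E=y]$.

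Summing over all clauses and all $y$, the total value at a balanced $x$ is a computable constant $K_0\ge0$ minus the number of falsified clauses. Let $P$ be the number of clause tests. At any $x$, their total value is at most $2mP$.

*Balancing tests.* For each pair $\{i,i'\}$ within a block, add $2mP+1$ copies of the test $(\{i,i'\},0)$. Put $c_{B,L}=|\{i\in B:x_i<L\}|$. These tests have total value $(2mP+1)G(x)$, where
$$G(x)=\sum_B\sum_{\{i,i'\}\subseteq B}\max(x_i,x_{i'})=\sum_{L=1}^{m-1}\sum_B\left[\binom b2-\binom{c_{B,L}}2\right].$$
For uniform $x$, the average of $c_{B,L}$ over the blocks is $bL/m$. By strict convexity of $\binom c2$, the function $G$ has a common value $G^*$ on balanced $x$ and is at most $G^*-1$ on all other uniform $x$.

Set $K=(2mP+1)G^*+K_0$. The claim holds for balanced $x$. For any other uniform $x$, we have $F(x)\le(2mP+1)(G^*-1)+2mP<K$. ∎

### 4.2 From Tests to Points:

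*Proof of Theorem 1.* Let $Q$ be the number of tests in Lemma 1. Put
$$W=mQ+1,\qquad W'=(|V|+1)W,\qquad H=m^2Q.$$
The centers are $V$ together with $m$ *anchors* $a_0,\dots,a_{m-1}$. Every other point $j$ is described by a *profit vector* $w_j\in\mathbb Z^S$. All entries not specified below equal $-H$.

- **Test points.** Each test $(E,z)$ gives a point with $w_{ji}=z_i$ for $i\in E$.
- **Reserve points.** There are $(m-1)Q$ points with $w_{j,a_L}=-L$ for every $L$.
- **Ballast points.** For each $i\in V$ there are $W-1$ points with $w_{ji}=0$. For each anchor $i$ there are $W'-1$ such points.

Every label must receive exactly
$$n/m=W'+(|V|/m)W+Q \tag{4}$$
points. The *profit* of a solution is $\sum_{j\notin S}w_{j,\phi(j)}$. Call a solution *proper* if it assigns each center to itself and uses no entry $-H$.

*Proper solutions.* In a proper solution, a label with $\alpha$ anchors and $\nu$ centers of $V$ receives $\alpha W'+\nu W+\rho$ points, where $\rho$ counts test and reserve points. Here $\rho<W$ and $\nu W+\rho<W'$. Thus (4) forces $\alpha=1$, $\nu=|V|/m$ and $\rho=Q$. In particular $k_L=k/m$, so the argument applies with or without that constraint.

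The labels are interchangeable, so rename them to make $\ell(a_L)=L$. Then $x=\ell|_V$ is uniform. If label $L$ receives $t_L$ test points, it receives $Q-t_L$ reserve points. The profit is therefore
$$\sum_{\text{tests }j}w_{j,\phi(j)}-\sum_L L(Q-t_L)=\sum_{\text{tests }j}\big(w_{j,\phi(j)}+x_{\phi(j)}\big)-Q\binom m2 .$$

Conversely, take any uniform $x$ and send each test point to any center of its set $E$. This extends to a proper solution, because the numbers $Q-t_L$ are nonnegative and sum to $(m-1)Q$. So the best profit for $x$ is $F(x)-Q\binom m2$.

Put $\Pi=K-Q\binom m2$. By Lemma 1, the best proper solution has profit $\Pi$ if $\Phi$ is satisfiable, and at most $\Pi-1$ otherwise.

*Euclidean embedding.* Number the non-center points $1,\dots,n-k$, and place point $j$ at $v_j=(w_j,j)\in\mathbb Z^{k+1}$. Place center $i$ at $De_i$, where $D=4n\max_j\|v_j\|^2\ge H$. All points are distinct, and
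$$d(j,i)^2=D^2+\|v_j\|^2-2Dw_{ji},\qquad 0\le d(j,i)-(D-w_{ji})\le\frac{\|v_j\|^2}{2(D-w_{ji})}\le\frac1{4n}.$$
For $k$-means and $k$-median, respectively, minimizing the cost is the same as minimizing
$$\Gamma=\frac1{2D}\Big(\sum_{j\in\mathcal C}d(j,\phi(j))^2-\sum_{j\notin S}(D^2+\|v_j\|^2)\Big),\qquad \Gamma=\sum_{j\in\mathcal C}d(j,\phi(j))-(n-k)D.$$

In both cases, a proper solution has $-\text{profit}\le\Gamma\le-\text{profit}+1/4$. A center assigned elsewhere adds at least $D$ to $\Gamma$, and the positive entries used by any solution total at most $mQ$. Hence an improper solution has
$$\Gamma\ge H-mQ=2Q\binom m2\ge-\Pi+1.$$
The minimum of $\Gamma$ is thus at most $-\Pi+1/4$ if $\Phi$ is satisfiable, and at least $-\Pi+1$ otherwise.

*Running time.* By (2), we can choose $b$ and $\delta>0$, depending only on $m$ and $\epsilon$, such that $b\log(m-\epsilon)\le(1-\delta)\beta$. For each fixed $q$, the instance has polynomial size and $k\le bN/\beta+b+m$. An $O^*((m-\epsilon)^k)$ algorithm would then solve $q$-SAT in time $O^*(2^{(1-\delta)N})$ for every $q$, contradicting SETH. ∎

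The theorem also holds with $R$ colors in exactly equal proportions. Take a co-located copy of every point in each color. The $p$-th power of the optimal cost is then multiplied by $R$.

Taking $m=b=2$ and $q=3$ shows that, for these objectives, size constraints alone make LCUL NP-hard with two labels. The corresponding proof for $k$-center in [11, Theorem 5] uses a growing number of labels. When the number of labels does grow, our reduction is again tight.

**Corollary 1.** *If $m\le k$ is part of the input, the instances of Theorem 1 can be solved in time $k^k$ times a polynomial. Under SETH, they cannot be solved in time $k^{(1-\epsilon)k}$ times a polynomial for any $\epsilon>0$.*

*Proof.* For the upper bound, solve one minimum cost flow problem per labeling. For the lower bound, take $b=m=\lceil N/\log^2N\rceil$. Then $\beta=\lfloor\log m!\rfloor=(1-o(1))m\log N$. Hence $k=(1+o(1))N/\log N$ and $k^k=2^{(1+o(1))N}$. For fixed $q$, the construction takes time $N^{O(q)}m^{O(qm)}=2^{o(N)}$. ∎

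## 5 Algorithms and Theoretical Guarantees for $k$-Center

### 5.1 Computational Hardness:

**Theorem 2.** *The following statements hold for $k$-center LCUL, even for algorithms that only return a feasible solution of cost less than three times the optimum.*

1. *Under SETH, there is no $O^*((2-\epsilon)^k)$ algorithm for any $m\ge2$ and $0<\epsilon<1$, even with one color.*
2. *Under ETH, there is a $\gamma>0$ such that, for every sufficiently large fixed $m$, there is no $O^*(m^{\gamma k})$ algorithm for two colors.*
3. *Under SETH, for every $0<\epsilon<1$ there is an $R$ such that, for every sufficiently large fixed $m$, there is no $O^*(m^{(1-\epsilon)k})$ algorithm for $R$ colors.*

Costs no longer add up, so we cannot attach profits to labels. Instead, each color will impose a linear order on the labels.

An instance of the *prefix problem* of width $\omega$ consists of a $k$-element set $S$, $R$ linear orders on $\mathcal L$, and a list of *conditions*. A condition names one of the orders, a prefix $T$ of that order, a set $E\subseteq S$ with $|E|\le\omega$, and the allowed values of $\ell^{-1}(T)\cap E$. We ask whether some $\ell:S\to\mathcal L$ satisfies all conditions.

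**Lemma 2.** *Fix $m$, $R$ and $\omega$. An instance of the prefix problem can be transformed in polynomial time into a list of $k$-center LCUL instances with center set $S$, $m$ labels and $R$ colors. If the answer is yes, one of them has optimal cost $1$. Otherwise, none has a solution of cost less than $3$.*

*Proof.* We build at most one instance for each vector $(k_L)$ of nonnegative integers with sum $k$. Write $k(T)=\sum_{L\in T}k_L$. Let $\mathcal K_h$ be the set of values $k(T)$ over the prefixes $T$ of order $h$, including $\emptyset$ and $\mathcal L$. For $Y\subseteq S$, define
$$P_h(Y)=\sum_{\psi}\mathbb I[Y\cap E_\psi\text{ is not allowed by }\psi]\prod_{\kappa\in\mathcal K_h\setminus\{k(T_\psi)\}}(|Y|-\kappa)^2,$$
where $\psi$ ranges over the conditions for order $h$. This is a nonnegative integer.

Suppose $\ell$ has label counts $(k_L)$. Two prefixes of one order with equal $k(T)$ have equal preimages. Hence $\ell$ satisfies all conditions if and only if
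$$P_h(\ell^{-1}(T))=0\quad\text{for every }h\text{ and every prefix }T\text{ of order }h. \tag{5}$$
We may therefore discard $(k_L)$ if some $P_h(\emptyset)$ or $P_h(S)$ is nonzero.

As a polynomial in the indicators of $Y$, the function $P_h$ has degree at most $\omega'=\omega+2m$. Expand it as
$$P_h(Y)=\sum_{e\subseteq S,\ 1\le|e|\le\omega'}c_{h,e}\,\mathbb I[e\subseteq Y].$$
The coefficients are polynomially bounded integers. Put $\Lambda=1+\max|c_{h,e}|$.

For every $h$ and every $e$ in this range, create $(k+1)(\Lambda+c_{h,e})$ points of color $h$, each adjacent to exactly the centers in $e$. Give the centers color $1$. Use the shortest-path metric of this connected bipartite graph.

The number of non-center points of color $h$ whose neighbors all lie in $Y$ is
$$g(|Y|)+(k+1)P_h(Y),\qquad\text{where } g(y)=(k+1)\Lambda\sum_{a=1}^{\omega'}\binom ya. \tag{6}$$
Prescribe the counts $k_L$, and prescribe the counts $n_{L,h}$ by
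$$\sum_{L\in T}n_{L,h}=g(k(T))+\mathbb I[h=1]\,k(T)\quad\text{for every prefix }T\text{ of order }h. \tag{7}$$
These counts are nonnegative because $g$ is nondecreasing. They account for all points because $P_h(S)=0$.

*A valid labeling gives cost $1$.* Use the instance for its label counts. Assign each center to itself. Assign every other point of color $h$ to a neighbor whose label is latest in order $h$. Such a point receives a label in a prefix $T$ exactly when all its neighbors lie in $\ell^{-1}(T)$. So (5) and (6) give (7). No solution has cost below $1$.

*Cost below $3$ gives a valid labeling.* The graph is bipartite, so every non-center point is assigned to a neighbor. Comparing (6) with (7) gives $(k+1)P_h(\ell^{-1}(T))\le k$. This implies (5). ∎

A condition sees only one bit about each center. To obtain a base near $m$, we must nevertheless store almost $\log m$ variables per center. The preimages of successive prefixes form a growing chain of sets, like the states of a memory whose bits can be set but never cleared. Codes for such memories let us read fresh variables from each set in the chain.

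A *$(q,\Delta)$-system* is a list of constraints on $N$ Boolean variables, each involving at most $q$ variables. The list is divided into $\Delta$ classes, and every variable occurs in exactly one constraint of each class. The next lemma is proved in Appendix A.

**Lemma 3.** *Fix positive integers $q,\Delta,t$ and a real $\eta>0$. For every sufficiently large fixed $m$, satisfiability of $(q,\Delta)$-systems reduces in polynomial time to the prefix problem with constant width, at most $m$ labels, $R=\Delta t^{q\Delta}$ orders, and*
$$k\log m\le(1+2\Delta/t+\eta)N+O(\sqrt N).$$

*Proof of Theorem 2.* By Lemma 2, it suffices to prove the bounds for the prefix problem.

(1) Let $S$ be the variables of a $q$-CNF formula, and use two labels in the order $0<1$. Each clause is a condition on the prefix $\{0\}$, and $k=N$.

(2) Take $\delta$ from ETH. Sparsify a 3-CNF formula with parameter $\delta/3$, obtaining an occurrence bound $C\ge3$. In each resulting formula, replace every occurrence by its own variable. The clauses form one class. The other class has, for each original variable that occurs, a constraint requiring its copies to agree. This is a $(C,2)$-system with at most $CN$ variables.

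Lemma 3 with $t=\eta=1$ gives two orders and $k\log m\le6CN+O(\sqrt N)$. Put $\gamma=\delta/(18C)$. An $O^*(m^{\gamma k})$ algorithm would solve 3-SAT in time $2^{(2\delta/3+o(1))N}$, a contradiction.

(3) Choose $q$ such that $q$-SAT has no $O^*(2^{(1-\epsilon/4)N})$ algorithm. Sparsify with parameter $\epsilon/4$, obtaining an occurrence bound $C$. Each clause shares variables with fewer than $\Delta=qC$ others. Greedy coloring therefore divides the clauses into $\Delta$ classes, each consisting of variable-disjoint clauses. Adding trivial unary constraints gives a $(q,\Delta)$-system.

Apply Lemma 3 with $t=\lceil16\Delta/\epsilon\rceil$ and $\eta=\epsilon/8$. The resulting $R$ depends only on $\epsilon$. Since
$$\epsilon/4+(1-\epsilon)(1+\epsilon/4)\le1-\epsilon/2,$$
an $O^*(m^{(1-\epsilon)k})$ algorithm would solve $q$-SAT in time $2^{(1-\epsilon/2+o(1))N}$, a contradiction. ∎

### 5.2 An Optimal Algorithm for One Color:

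Our algorithms try each of the at most $nk$ possible radii $r$ and look for a solution of cost at most $r$. Put $S(j)=\{i\in S:d(j,i)\le r\}$. We may assume that all these sets are nonempty.

There are only polynomially many count vectors $(n_{L,h})$. Given some points and some labeled centers, we can list the count vectors attainable within radius $r$ in polynomial time, by adding one point at a time.

**Lemma 4.** *Fix a solution of cost at most $r$ and a color $h$. The points of color $h$ can be reassigned, preserving all $n_{L,h}$, so that the following holds. There is an ordered partition of $S$ into parts of size at most $m$, and each point $j$ of color $h$ is assigned to a center of $S(j)$ in the first part that meets $S(j)$.*

*Proof.* Among the assignments of color $h$ with radius at most $r$ and the given counts, choose one that maximizes the sum of the squared loads of the centers. Draw an arc $i\to i'$ if some point $j$ of color $h$ is assigned to $i$ and has $i'\in S(j)$. Shifting one point along each arc of a simple path moves one unit of load from its first center to its last, and changes no other load.

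Suppose two centers in one strongly connected component have the same label. Move one unit from the less loaded to the more loaded one, breaking ties arbitrarily. This preserves the counts and increases the sum of squares, a contradiction. So every component has at most $m$ centers.

Order the components so that all arcs between them go forward. Then every center of $S(j)$ lies in the component of $\phi(j)$ or in a later one. ∎

**Theorem 3.** *For every fixed $m$, $k$-center LCUL with one color can be solved in time $O^*(2^k)$.*

*Proof.* Use states $(U,(k_L),(n_L))$ with $U\subseteq S$, starting from the empty set and zero counts. A move chooses a nonempty $X\subseteq S\setminus U$ with $|X|\le m$ and labels its centers. Each point $j$ for which $S(j)$ meets $X$ but not $U$ is then assigned to a center of $S(j)\cap X$. The move replaces $U$ by $U\cup X$ and updates the counts.

There are $O^*(2^k)$ states, and the successors of a state can be listed in polynomial time. Reaching $U=S$ with counts that satisfy (1) gives a solution of cost at most $r$. Conversely, if such a solution exists, Lemma 4 supplies a sequence of moves that reaches such a state. ∎

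### 5.3 Faster Algorithms for Several Colors:

With several colors, Lemma 4 gives a different ordering for each color. We guess these orderings coarsely. We then process their pieces so that a constant fraction of the labels is always either forgotten or not yet chosen.

**Theorem 4.** *For fixed $m\ge2$ and $R$, $k$-center LCUL can be solved in time $O^*(c^k)$, where*
$$c=4\big(R\lceil\log m\rceil^3\big)^R\,m^{1-2^{1-R}}.$$

*Proof.* Put $t=\lceil\log m\rceil$ and $s=Rt^3$. If $k<ms$, try all labelings. Assume from now on that $k\ge ms$.

*Segments.* Suppose a solution of cost at most $r$ exists, and apply Lemma 4 to each color. Merge consecutive parts into *segments*, closing a segment once it has at least $k/s$ centers. Each color then has at most $s$ segments, each of size at most $k/s+m\le2k/s$. Add empty segments so that each color has exactly $s$.

We try all of the at most $s^{Rk}$ collections of ordered partitions with these size bounds. A point $j$ of color $h$ is *owned* by the first segment of color $h$ that meets $S(j)$. For the correct guess, every point is assigned inside its owner. The counts attainable by the points of one segment depend only on the labels in that segment.

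*A schedule.* Assign each of the $Rs$ segments to a round in $[t]$. Each center lies in $R$ segments. Call it *active* from the earliest to the latest of their rounds, inclusive. If the rounds are independent and uniform, a center is active in round $\rho$ with probability
$$1-\Big(\frac{\rho-1}t\Big)^R-\Big(\frac{t-\rho}t\Big)^R\le1-2^{1-R}\Big(1-\frac1t\Big)^R\le1-2^{1-R}+\frac1t .$$
The first inequality is convexity. The second uses Bernoulli's inequality and $R2^{1-R}\le1$.

These events are independent for two centers that share no segment. Each center shares a segment with at most $2Rk/s$ centers, including itself. So the number of active centers in a round has variance at most $\frac14k\cdot2Rk/s=k^2/(2t^3)$. By Chebyshev's inequality, it exceeds its mean by $k/t$ with probability at most $1/(2t)$. Hence some schedule has at most
$$A=(1-2^{1-R}+2/t)k$$
active centers in every round. We find one by checking the constant number $t^{Rs}$ of schedules.

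*Dynamic programming.* A state records the labels of the active centers and the counts $k_L$ and $n_{L,h}$ accumulated so far. Each round has three steps.

1. Try all labels for the newly active centers, and update the $k_L$.
2. For each segment of this round, add each count vector attainable by its points. All centers of the segment are active, so their labels are known.
3. Forget the labels of the centers that cease to be active, and merge equal states.

Every center is labeled once and every point is assigned once. The final states are therefore exactly the counts of the solutions that assign each point within radius $r$ inside its owner. We check them against (1).

There are $O^*(m^A)$ states at any time. The total time is $O^*(s^{Rk}m^A)$, and $m^{2/t}\le4$ gives the stated bound. ∎

Theorem 4 improves on $m^k$ only for large $m$. The next theorem covers small $m$ too.

**Theorem 5.** *For fixed $m\ge3$ and $R$, $k$-center LCUL can be solved in time $O^*\big((m(2/3)^{3/m})^k\big)$. For three labels this is $O^*(2^k)$.*

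*Proof.* Try all counts $k_L$ and $n_{L,h}$ that satisfy (1) and have the correct totals. By Hall's theorem, a labeling $\ell$ admits an assignment of radius at most $r$ with counts $n_{L,h}$ if and only if
$$|\{j\text{ of color }h:S(j)\subseteq\ell^{-1}(T)\}|\le\sum_{L\in T}n_{L,h}\quad\text{for all }h\text{ and }T\subseteq\mathcal L. \tag{8}$$

Take the three labels with the largest $k_L$. Guess the set $U$ of centers that receive them, so that $|U|\ge3k/m$. Also guess the labels outside $U$, with the required counts. It remains to partition $U$ into three sets $U_1,U_2,U_3$ of given sizes.

For each $T$, the set $\ell^{-1}(T)\cap U$ is $\emptyset$, $U$, $U_a$ or $U\setminus U_a$, where $a$ depends only on $T$. So every inequality in (8) depends on at most one of the three sets. We thus need a partition with $U_a\in\mathcal F_a$, for three families with polynomial-time membership tests.

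By [5], the subset convolution $(f*g)(X)=\sum_{Y\subseteq X}f(Y)g(X\setminus Y)$ can be computed for all $X\subseteq U$ with $O(2^{|U|}|U|^2)$ arithmetic operations. Two convolutions of the indicator functions of the families decide whether the partition exists, and scanning the tables recovers it. Up to a polynomial factor, the total time is
$$\sum_{|U|\ge3k/m}2^{|U|}(m-3)^{k-|U|}\le(2/3)^{3k/m}\sum_{U\subseteq S}3^{|U|}(m-3)^{k-|U|}=(2/3)^{3k/m}m^k. \qquad ∎$$

## 6 Conclusion

Under SETH, the enumeration of labelings in [11] has the optimal base for $k$-median and $k$-means. For $k$-center it can be improved whenever $m\ge3$, and the number of demographic groups governs how much.

Two questions remain open. We have not determined the exact $k$-center base for $R\ge2$ and $m\ge4$. Also, Theorem 1 concerns exact optimization in dimension $k+1$, so it does not exclude smaller bases for approximation schemes or in fixed dimension.

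## A Omitted Proofs

Rivest and Shamir [17] showed that a write-once memory used $s$ times can convey about $\log s$ bits per cell. We need a version in which every write sets the same number of cells, so we include a proof.

**Lemma 5.** *For all sufficiently large $s$, there are integers $b\ge s^2$ and $\beta$ with $s\beta/b=(1-o(1))\log s$, and a map $\mathrm{dec}:2^{[b]}\to\{0,1\}^\beta$, with the following property. For all $\mu_1,\dots,\mu_s\in\{0,1\}^\beta$ there is a chain $Y_1\subset\dots\subset Y_s\subseteq[b]$ with $|Y_j|=js$ and $\mathrm{dec}(Y_j)=\mu_j$.*

*Proof.* Put $w=\lceil s/\log s\rceil$, $b=s(s+w)$ and $\beta=\lfloor(s-3)\log w\rfloor$. These values give the stated rate. Choose the values of $\mathrm{dec}$ independently and uniformly.

A set $Y$ with $|Y|\le s^2$ has at least $\binom{sw}s\ge w^s$ supersets of size $|Y|+s$. The probability that none of them decodes to a given $\mu$ is at most $\exp(-w^s2^{-\beta})\le\exp(-w^3)$. There are only $2^{O(s^2)}$ pairs $(Y,\mu)$. So for large $s$, some map succeeds for every pair. Build the chain one set at a time, starting from $\emptyset$. ∎

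*Proof of Lemma 3.* Put $s=\lfloor m^{1/(2\Delta+t)}\rfloor-1$, and take $b$, $\beta$ and $\mathrm{dec}$ from Lemma 5. They depend only on constants, so $\mathrm{dec}$ can be found by exhaustive search.

We will give each constraint a time. The variables are then stored so that, in a suitable order, the prefix ending at that time reveals all variables of the constraint.

**Sorts and positions.** Each variable shares a constraint with fewer than $q\Delta$ others. Greedily give each variable a *sort* in $[q\Delta]$, so that the variables of any constraint have distinct sorts. Let $N_g$ count the variables of sort $g$.

Give every constraint a *time* in $[s^2]$. The *position* of a variable is the vector in $[s^2]^\Delta$ whose $a$-th entry is the time of its constraint in class $a$. Let $N_{g,y}$ count the variables with sort $g$ and position $y$.

Under independent uniform times, every position is uniform. Variables of one sort share no constraint, so their positions are independent. Hence
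$$\mathbb E\sum_{g,y}\big(N_{g,y}-N_g/s^{2\Delta}\big)^2\le N.$$
The sum expands into polynomially many terms, each depending on at most $2\Delta$ times. The method of conditional expectations therefore finds, in polynomial time, times for which
$$N_{g,y}\le N_g/s^{2\Delta}+\sqrt N\quad\text{for all }g,y. \tag{9}$$

**Blocks.** For $c\in\mathbb Z^\Delta$ with $c_1$ divisible by $s$, the *track* $c$ is the set $\{c+j\mathbf 1:j\in[s]\}$. The tracks partition $\mathbb Z^\Delta$. Keep those that meet $[s^2]^\Delta$. They lie in a grid of side $s^2+2s$, so there are at most $(s^2+2s)^\Delta/s$ of them.

A *type* is a pair $\theta=(g,c)$ of a sort and a kept track. For each type, create
$$\Big\lceil\big(N_g/s^{2\Delta}+\sqrt N\big)/(t\beta)\Big\rceil$$
blocks, each a copy of $[b]$. Let $S$ be their disjoint union. Then
$$k\le\Big(1+\frac2s\Big)^\Delta\frac b{s\beta}\cdot\frac Nt+O(\sqrt N).$$
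As $m\to\infty$, we have $\log m=(1+o(1))(2\Delta+t)\log s$. So Lemma 5 gives the required bound on $k\log m$ for all sufficiently large $m$.

To each variable of sort $g$ and position $c+j\mathbf 1$, assign its own *slot* $(B,f,j,z)$. Here $B$ is a block of type $(g,c)$, $f\in[t]$ is called the *field*, and $z\in[\beta]$. By (9), there are enough slots.

**Labels.** A label is a pair $(\theta,\sigma)$, where $\theta$ is a type and $\sigma\in([s]\cup\{\infty\})^t$. For $s\ge q\Delta$, the number of labels is at most
$$q\Delta\cdot\frac{(s^2+2s)^\Delta}s\cdot(s+1)^t\le(s+1)^{2\Delta+t}\le m.$$

Call a labeling *well formed* if every block $B$ satisfies two requirements:

- All labels used in $B$ have the type of $B$.
- For all $f\in[t]$ and $j\in[s]$, exactly $s$ elements of $B$ have a label with $\sigma_f=j$.

For a well-formed labeling, let $Y_{B,f,j}$ be the set of elements of $B$ whose label has $\sigma_f\le j$. The variable in slot $(B,f,j,z)$ takes the $z$-th bit of $\mathrm{dec}(Y_{B,f,j})$ as its value. Every truth assignment arises in this way, because Lemma 5 can be applied separately to each pair $(B,f)$.

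**Orders.** There is one order for each class $a\in[\Delta]$ and each map $F:[q\Delta]\to[t]$, giving $R=\Delta t^{q\Delta}$ orders. In order $(a,F)$, the label $(\theta,\sigma)$ with $\theta=(g,c)$ has the *key*
$$\big(c_a+\sigma_{F(g)},\ \theta\big).$$
Order the labels lexicographically by key, using a fixed order on types, and break ties arbitrarily. Two labels have the same key exactly when they agree on $\theta$ and on $\sigma_{F(g)}$.

**Conditions for well-formedness.** Fix an order and a block $B$. The number of elements of $B$ with any given key is the same in all well-formed labelings. For every prefix $T$ that is a union of key classes, require $|\ell^{-1}(T)\cap B|$ to equal its value in a well-formed labeling.

Conversely, suppose these conditions hold for all orders and blocks. Differences between consecutive such prefixes determine the number of elements of $B$ with each key. Thus a block of type $(g,c)$ contains no label of another type, and has exactly $s$ elements with $\sigma_{F(g)}=j$ for each $j\in[s]$. As $F$ varies, $F(g)$ ranges over all fields. So the labeling is well formed.

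**Conditions for the constraints.** Take a constraint in class $a$ with time $\tau$. Its variables have distinct sorts, so some map $F$ sends the sort of each of them to the field of its slot. Let $T$ be the prefix of order $(a,F)$ consisting of the labels whose key has first entry at most $\tau$.

Suppose a variable of the constraint has slot $(B,f,j,z)$, where $B$ has type $(g,c)$. Its position is $c+j\mathbf 1$, so $c_a+j=\tau$. In a well-formed labeling, therefore,
$$\ell^{-1}(T)\cap B=Y_{B,f,j}.$$
Let $E$ be the union of the at most $q$ blocks that hold the variables of the constraint. The set $\ell^{-1}(T)\cap E$ determines the values of all these variables. Add the condition that the decoded values satisfy the constraint.

All conditions have width at most $qb$. A labeling satisfies them exactly when it is well formed and encodes a satisfying assignment of the system. ∎
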